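# How Tight Can Chaining Be? A Sharp Threshold for Union Bounds in Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaining bounds the expected maximum of a Gaussian process up to a constant factor. For Gaussian process regression (GPR), Liu and Kok (2025) seek to reduce this factor by adapting the argument to the kernel and integrating its union bound exactly. We show that this approach has a limit. We consider all union bounds over events that each depend on at most $k$ linear functionals of the process, so that chaining has $k=1$. For RBF and differentiable Matérn kernels on $N=e^{\alpha D}$ random inputs in dimension $D$, every such bound loses a constant factor when $k\le c\ln N$, at every length scale. For long length scales we find the optimal bound for every $k$. When $\alpha=1/2$ and $k=o(D)$, it loses the factor $\sqrt{e/(e-1)}\approx1.258$. The loss disappears exactly when $k$ reaches $(1-e^{-2\alpha})D$. The lower bounds come from a process whose maximum is too large, although all its $k$-dimensional marginals match the Gaussian ones up to an exponentially small relative error.

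## Introduction

When GPR is used to certify a safety margin, the numerical value of a bound matters as well as its order of magnitude. Generic chaining gives the right order for the expected maximum of every Gaussian process (Talagrand 1987, 2014), but its usual constants are large.

Liu and Kok (2025) address this in two ways. They adapt the chaining distances to RBF and Matérn kernels, and they replace an analytic prefactor by the integral of the underlying union bound. One could go further by optimizing the nets, using exact tail probabilities, replacing increments by kriging residuals, or treating many increments jointly. It is natural to ask whether such refinements can approach the true expected maximum.

We answer this by optimizing over all of them at once. We allow arbitrarily many events of arbitrary shape and charge each its exact probability. The only restriction is that an event may depend on at most $k$ linear functionals of the process. On random inputs, a constant-factor loss remains until $k$ is at least of order $\ln N$. For long length scales, a matching construction gives the whole trade-off between $k$ and the loss.

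The cause of the loss is related to another aim of Liu and Kok, which is to bound the process on unseen inputs using only the training inputs. We show that in high dimension such extrapolation can be unavoidable. A low-order union bound for a random training set must also bound an exponentially larger set, so it cannot be tight for the training set itself.

## Background

### Gaussian Process Regression

Let $(X_t)_{t\in\mathbb R^D}$ be a centered Gaussian prior with law $P$, kernel $K$ and variance $\sigma^2$. Its canonical metric is $d(s,t)^2=\mathbb E(X_s-X_t)^2$. Inputs are normalized to lie on the unit sphere $\mathbb S\subset\mathbb R^D$. For finite $T\subset\mathbb S$, write
$$M_T=\max_{t\in T}X_t,\qquad w(T)=\mathbb E M_T .$$
The expectation is over the process only. Limits are taken as $D\to\infty$ with the kernel parameters fixed. "With high probability" (w.h.p.) means on an event whose probability tends to one.

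### Chaining

A *linear functional* is an element of the $L^2$-closed span of the process. Examples are increments, cell averages, derivatives and kriging residuals. An event has *order $k$* if it is determined by at most $k$ linear functionals. For $k\ge1$, define
$$p_k(T,u)=\inf\sum_jP(E_j),\qquad U_k(T)=\int_0^\infty p_k(T,u)\,du .$$
The infimum is over countable families of order-$k$ events that cover $\{M_T>u\}$ almost surely. Thus $p_k\le1$ is the best union bound of order $k$, and $U_k(T)\ge w(T)$ is the best expectation bound obtained by integrating it. Both increase with $T$ and decrease with $k$.

Chaining covers $\{\max_t|X_t-X_{t_0}|>vS\}$ by events involving one increment each, where $S$ is the largest weighted length of a chain. If their total probability is at most $p(v)$, the resulting bound is
$$\mathcal B=S\int_0^\infty\min\{p(v),1\}\,dv .$$
This is the quantity in Theorem 5 of Liu and Kok. Adding the event $\{X_{t_0}>\varepsilon u\}$ to the cover gives $U_1(T)\le\mathcal B/(1-\varepsilon)+\sigma/\varepsilon$ for $0<\varepsilon<1$. Hence $\mathcal B\ge(1-o(1))U_1(T)$ whenever $U_1(T)\to\infty$. Our lower bounds therefore apply to every choice of nets and every valid kernel-specific upper estimate of $S$.

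## Related Work

Chaining was used for Gaussian process optimization by Contal, Malherbe, and Vayatis (2015). The majorizing measure theorem implies $U_1(T)\le C(w(T)+\sigma)$ for a universal $C$, so a constant factor is the largest possible loss in our setting. Liu (2025), Zadik (2026), and Pathak and Zhivotovskiy (2026) give information-theoretic proofs and extensions of that theorem. These results hold up to universal constants and do not decide whether the factor can approach one.

Other methods do approach the true value. Meka (2015) gives a deterministic approximation scheme for $w(T)$. De et al. (2024) and Nadimpalli (2026) approximate the maximum by a function of few linear functionals. Their approximations hold on average, whereas a union bound must cover almost every realization with a large maximum. Our definition is closer to the expectation thresholds of Kahn and Kalai (2007), which measure what covers by simple events can prove about random sets.

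For a linear process on random spherical inputs, the size of the maximum follows from the cap estimates of Shannon (1959). The looseness of the plain union bound over the inputs is therefore classical. To our knowledge, lower bounds against all covers of growing order are new, as is the exact dependence on the order.

Our construction borrows the soft-covering principle of Wyner (1975). We use it in the doubly exponential form of Cuff (2015), who applies it to hide a message from an eavesdropper able to choose which coordinates to observe. He and Yener (2014) treat eavesdroppers who choose a linear observation of a Gaussian channel. In our setting, the observer is a single event in a union bound.

## Upper and Lower Bounds

Our lower bounds use the following notion. A probability measure $Q\ll P$ is a *$(k,\varepsilon)$-twin* of $P$ if
$$|Q(E)-P(E)|\le\varepsilon P(E)\quad\text{for every event $E$ of order }k .$$
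Summing over a cover gives
$$p_k(T,u)\ge\frac{Q(M_T>u)}{1+\varepsilon},\qquad U_k(T)\ge u\,p_k(T,u).\tag{1}$$
A twin also limits weighted and signed arguments. If $\mathbf 1\{M_T>u\}\le\sum_jf_j$, where each $f_j$ depends on $k$ functionals, then $\sum_j\mathbb Ef_j\ge Q(M_T>u)-\varepsilon\sum_j\mathbb E|f_j|$.

### Kernels

We treat all kernels of the form
$$K(s,t)=\sigma^2\,\mathbb E\exp\Big(-\frac{\Lambda\|s-t\|^2}{2\ell^2}\Big),\qquad \Lambda>0,\quad\mathbb E\Lambda<\infty .$$
The RBF kernel has $\Lambda=1$. The Matérn kernel with smoothness $\nu>1$ has $\Lambda=2\nu/\chi^2_{2\nu}$. Set
$$b^2=\frac{\sigma^2\mathbb E\Lambda}{\ell^2},\qquad\lambda(x)=\frac{\mathbb E[\Lambda e^{-\Lambda x^2/(2\ell^2)}]}{\mathbb E\Lambda},$$
and write $\lambda=\lambda(1)$, $a=\lambda b$ and $r=\sqrt{1-\lambda^2}$. For RBF, $\lambda=e^{-1/(2\ell^2)}$, and for Matérn-3/2, $\lambda=e^{-\sqrt3/\ell}$. In all cases $\lambda\to1$ and $r\to0$ as $\ell\to\infty$.

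The normalized gradient $G=\nabla X(0)/b$ is standard Gaussian in $\mathbb R^D$. The residual $R_t=X_t-\mathbb E[X_t\mid G]$ is independent of $G$, and
$$X_t=a\langle G,t\rangle+R_t\qquad(t\in\mathbb S).\tag{2}$$

### Bounds on Unseen Inputs

For $0<\theta<1$ and $0\le\kappa<\theta^2$, define
$$I(\theta)=-\tfrac12\ln(1-\theta^2),\qquad h(\theta,\kappa)=\tfrac12\Big[(1-\kappa)\ln\frac{1-\kappa}{1-\theta^2}-(\theta^2-\kappa)\Big]>0 .$$
Put $h(\theta,\kappa)=0$ for $\kappa\ge\theta^2$. A *$q$-sample* of a set keeps each point independently with probability $q$.

**Theorem 1 (Twin Construction).** *Fix $0\le\kappa<\theta^2<1$ with $\theta>0$, and $0<\gamma<h(\theta,\kappa)$. Let $k/D\to\kappa$. There is $c>0$ such that the following holds for large $D$. Let $T'\subset\mathbb S$ be finite, let $T$ be a $q$-sample of $T'$ with $q\ge e^{-\gamma D}$, and let $u\in\mathbb R$. Then there are $(k,e^{-cD})$-twins $Q_T$ such that*
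$$\mathbb E_T\,Q_T(M_T>u)\ge P\big(\exists t\in T':X_t>u+1,\ \langle G,t\rangle\ge\theta\sqrt D\big)-o(1),$$
*uniformly in $T'$, $q$ and $u$.*

*Proof sketch.* Assign each realization to one point of $T'$ at which it is large. Delete the realization if that point was not sampled, and otherwise multiply its weight by $1/q$. The values of $G$ assigned to one point lie in a small ball, which remains very unlikely after conditioning on any $k$ functionals. Every $k$-dimensional marginal therefore averages over many independent sampling decisions. Appendix B.1 gives the full proof. ∎

The first consequence requires no assumption on the distribution of the inputs.

**Theorem 2 (Forced Extrapolation).** *For every $c_0>0$ there is $c>0$, depending only on $c_0$ and the kernel, with the following property. Let $T'\subset\mathbb S$ be finite with $w(T')\ge c_0\sqrt D$. If $T$ is a $q$-sample of $T'$ with $q\ge e^{-cD}$, and $k\le cD$, then w.h.p.*
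$$p_k\big(T,\,w(T')-2D^{1/4}\big)\ge1-o(1),\qquad U_k(T)\ge(1-o(1))\,w(T'),$$
*uniformly in $T'$ and $q$.*

*Proof sketch.* Gaussian comparison shows that $R$ accounts for at most a fraction $r$ of the expected maximum. The maximizer must therefore be correlated with $G$, and Theorem 1 applies. See Appendix B.2. ∎

### Tightest Possible Bounds

Fix $\alpha>0$ and $N=\lfloor e^{\alpha D}\rfloor$. Define
$$\theta_*=\sqrt{1-e^{-2\alpha}},\qquad\Psi_\kappa=I-h(\cdot,\kappa),\qquad\theta_\kappa=\sup\{\theta\in(0,1):\Psi_\kappa(\theta)<\alpha\}.$$
With $\kappa'=\min\{\kappa,\theta^2\}$, we have
$$\Psi_\kappa(\theta)=\tfrac12\big[\theta^2-\kappa'-\kappa'\ln(1-\theta^2)-(1-\kappa')\ln(1-\kappa')\big].\tag{3}$$
This function is continuous and strictly increasing in $\theta$. Consequently $\theta_0=\min\{1,\sqrt{2\alpha}\}$, and $\theta_\kappa\ge\theta_*$ with equality if and only if $\kappa\ge\theta_*^2$.

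**Theorem 3 (Optimal Bound of Each Order).** *Let $T$ consist of $N$ independent uniform points of $\mathbb S$, and let $k/D\to\kappa\in[0,\infty)$. Then w.h.p.*
$$\lambda\theta_*-o(1)\le\frac{w(T)}{b\sqrt D}\le\theta_*+o(1),$$
$$\lambda\theta_\kappa-o(1)\le\frac{U_k(T)}{b\sqrt D}\le\lambda\theta_\kappa+r\sqrt{2\alpha}+o(1).$$
*In particular, letting $D\to\infty$ and then $\ell\to\infty$, the ratio $U_k(T)/w(T)$ converges in probability to $\theta_\kappa/\theta_*$. This limit equals one if and only if $\kappa\ge1-e^{-2\alpha}$.*

*Proof sketch.* For the lower bound, view $T$ as a sample of a larger random set and apply Theorem 1. For the upper bound, use the fact that a large value of $\langle G,t\rangle$ leaves an unusually short component of $G$ orthogonal to $t$. Thin cylinders detect this at the matching exponential rate. See Appendix B.3. ∎

For the RBF kernel with $\alpha=1/2$, every union bound of order $o(D)$ thus loses a factor of at least
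$$e^{-1/(2\ell^2)}\sqrt{\frac e{e-1}}-o(1).$$
This is uninformative for small $\ell$. The next theorem shows that a loss occurs there too.

**Theorem 4 (Every Length Scale).** *Fix any kernel above and any $\alpha>0$, and let $T$ be as in Theorem 3.*

1. *There is $c>0$ such that w.h.p., for all $k\le cD$,*
$$U_k(T)\ge(1+c)\sup_{T^\circ\subset\mathbb S,\ |T^\circ|\le N}w(T^\circ)\ge(1+c)\,w(T).$$
2. *For every $\varepsilon>0$ there is an integer $m$ such that w.h.p. $U_{D^m}(T)\le(1+\varepsilon)w(T)$.*

*Proof sketch.* Adding exponentially many small perturbations of each input raises the expected maximum by order $\sqrt D$. A slightly larger random set does at least as well, and Theorem 2 forces the union bound to pay for that set. Part 2 follows by truncating the power series of the kernel. See Appendix B.4. ∎

## Numerical Illustration

The table evaluates the limit in Theorem 3 for $\alpha=1/2$, the rate at which $\theta_0/\theta_*$ is largest. The entries are obtained by solving $\Psi_\kappa(\theta)=1/2$ and involve no simulation.

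| Order $k/D$ | 0 | 0.05 | 0.1 | 0.2 | 0.4 | $\ge1-1/e$ |
|---|---|---|---|---|---|---|
| Best bound divided by true value | 1.258 | 1.187 | 1.145 | 1.087 | 1.023 | 1 |

## Conclusion

Kernel-specific refinements and exact integration cannot make chaining asymptotically exact on high-dimensional random inputs. The loss persists for every union bound whose events involve at most $c\ln N$ functionals. For long length scales, we determined its size and the order at which it vanishes.

Our results are asymptotic and concern the prior process. The exact loss at a fixed length scale remains open, as does the case of Matérn smoothness $\nu\le1$. We also do not know whether order $O_\varepsilon(\ln N)$ suffices in part 2 of Theorem 4.

## Appendix A. Preliminaries

### A.1 Review of Standard Facts

**(F1) Gaussian maxima.** The maximum $Y$ of $n$ centered jointly Gaussian variables with variances at most $s^2$ satisfies $\mathbb EY\le s\sqrt{2\ln n}$ and $P(|Y-\mathbb EY|>x)\le2e^{-x^2/(2s^2)}$.

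**(F2) Sudakov–Fernique.** If the canonical metric of one centered Gaussian process is pointwise at most that of another, the same inequality holds between their expected maxima.

**(F3) Small balls.** For $0<x<1$, any ball of radius $\sqrt{xn}$ in $\mathbb R^n$ has standard Gaussian measure at most $(xe^{1-x})^{n/2}$. This follows from Anderson's inequality and the Chernoff bound.

**(F4) Bernstein.** Suppose independent centered variables are bounded by $v$ in absolute value and have total variance at most $v$. For $0<\varepsilon\le1$, their sum exceeds $\varepsilon$ in absolute value with probability at most $2e^{-\varepsilon^2/(3v)}$.

**(F5) Caps.** For fixed $0<\theta<1$ and a unit vector $v$, the cap $\{t\in\mathbb S:\langle t,v\rangle\ge\theta\}$ has uniform measure $e^{-D(I(\theta)+o(1))}$. Hence, for $e^{(\alpha+o(1))D}$ independent uniform points,
$$D^{-1/2}\max_t\langle G,t\rangle\to I^{-1}(\alpha)$$
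in probability. The convergence also holds in $L^1$, since the left side is bounded in absolute value by $\|G\|/\sqrt D$.

**(F6) Nets and covers.** For $\delta\le1$, a subset of the unit ball of an $n$-dimensional normed space contains a $\delta$-net of itself with at most $(3/\delta)^n$ points. If a random set contains each of fewer than $e^{D^2}$ given points with probability at least $\tau$, then some $\lceil D^2/\tau\rceil$ of its realizations cover them all.

### A.2 Consequences for the Process

Since $\mathbb E\Lambda<\infty$, the process is mean-square differentiable. Differentiating $K$ gives
$$\nabla X(t)\sim N(0,b^2\mathrm{Id}),\qquad\operatorname{Cov}(X_s,\nabla X(t))=b^2\lambda(\|s-t\|)(s-t).$$
This proves (2). The inequality $1-e^{-x}\le x$ gives $d(s,t)\le b\|s-t\|$. With $x=\|s-t\|$, it follows that
$$\operatorname{Var}\big(X_s-X_t-\langle\nabla X(t),s-t\rangle\big)\le2b^2x^2(1-\lambda(x)).\tag{4}$$

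On $\mathbb S$, we have $d(s,t)^2=a^2\|s-t\|^2+\mathbb E(R_s-R_t)^2$. Therefore $\mathbb E(R_s-R_t)^2\le r^2d(s,t)^2$, and (F2) gives
$$a\,\mathbb E\max_{t\in T}\langle G,t\rangle\le w(T)\le b\,\mathbb E\max_{t\in T}\langle G,t\rangle,\qquad\mathbb E\max_{t\in T}R_t\le r\,w(T).\tag{5}$$
Since $R_0=X_0$, we also have $\operatorname{Var}(R_t-X_0)=d(t,0)^2-a^2\le r^2b^2$ for $t\in\mathbb S$.

Finally, if $|T|\le e^{\alpha D}$ and $u\ge0$, then
$$p_k(T,u)=o(1)\quad\Longrightarrow\quad U_k(T)\le u+o(\sqrt D).\tag{6}$$
Indeed, $p_k(T,v)$ decreases in $v$, and the bound $p_k(T,v)\le|T|e^{-v^2/(2\sigma^2)}$ has integral $o(1)$ over $v\ge\sigma\sqrt{2\alpha D}$.

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

Set
$$c=\frac{h(\theta,\kappa)-\gamma}6,\qquad\varepsilon=e^{-2cD},\qquad\rho^2=D+D^{2/3},\qquad\eta=\frac1D .$$
Then $P(\|G\|>\rho)=o(1)$. Throughout, $D$ is large, and we identify the process with the pair $(G,R)$.

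**Step 1: Cells.** Fix $R$ and order $T'$. For $z\in\mathbb R^D$ with $\|z\|\le\rho$, assign $z$ to the first $t\in T'$, if there is one, such that
$$\langle z,t\rangle\ge\theta\sqrt D,\qquad a\langle z,t\rangle+R_t>u+1 .$$
Let $C_t$ be the set assigned to $t$. These sets are disjoint. Every $z\in C_t$ satisfies
$$\|z-\theta\sqrt D\,t\|^2\le\rho^2-\theta^2D .$$
Let $A$ be any $k\times D$ matrix with orthonormal rows. Each section of $C_t$ parallel to $\ker A$ lies in a $(D-k)$-dimensional ball of squared radius $\rho^2-\theta^2D$. By (F3), uniformly in $t$, $A$, $x$ and $R$,
$$P(G\in C_t\mid AG=x)\le\beta,\qquad\beta=e^{-(h(\theta,\kappa)-o(1))D}.\tag{7}$$
In particular, $q/\beta\ge e^{5cD}$.

**Step 2: Reweighting and smoothing.** Define
$$W(z)=1+\sum_{t\in T'}\Big(\frac{\mathbf 1\{t\in T\}}q-1\Big)\mathbf 1_{C_t}(z)\in[0,1/q].$$
Let $Z=\sqrt{1-\eta^2}\,G+\eta G'$, where $G'$ is an independent copy of $G$. Given $AZ=y$, the vector $AG$ has law $N(v,\eta^2\mathrm{Id})$ with $v=\sqrt{1-\eta^2}\,y$. The component of $G$ in $\ker A$ remains an independent standard Gaussian. Thus $P(G\in C_t\mid AZ=y)$ equals
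$$F_t(A,v)=\mathbb E\Big[\mathbf 1_{C_t}(G)\,\eta^{-k}\exp\Big(\frac{\|AG\|^2}2-\frac{\|AG-v\|^2}{2\eta^2}\Big)\Big].\tag{8}$$
Averaging (7) gives $F_t\le\beta$, and disjointness gives $\sum_tF_t\le1$. Moreover,
$$\mathbb E[W(G)\mid AZ=y]=1+F(A,v),\qquad F=\sum_{t\in T'}\Big(\frac{\mathbf 1\{t\in T\}}q-1\Big)F_t .$$

**Step 3: All marginals at once.** For fixed $(A,v)$, the summands of $F$ are independent and centered with respect to the sampling of $T$. They are bounded by $\beta/q$, and their total variance is at most $\sum_tF_t^2/q\le\beta/q$. By (F4),
$$P_T(|F(A,v)|>\varepsilon)\le2\exp(-e^{cD}/3).$$

Let $\delta=e^{-D^2}$. Take a $\delta$-net of the matrices $A$ in operator norm, and a $2\rho\delta$-net of $\{\|v\|\le2\rho\}$. By (F6), their product has $e^{O(D^4)}$ points. Call $(T,R)$ *good* if $|F|\le\varepsilon$ at all these points. For every $R$, the probability that $(T,R)$ is not good is at most $e^{-D^2}$.

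Suppose $\|v\|\le2\rho$. On $\|G\|\le\rho$, moving $(A,v)$ to a nearest net point changes the exponent in (8) by at most
$$\rho^2\delta+9\rho^2D^2\delta\le20D^3\delta .$$
It therefore changes $F$ by at most $40D^3\delta/q\le\varepsilon$. If instead $\|v\|>2\rho$, then (8) gives
$$|F(A,v)|\le q^{-1}D^k\exp\big(\rho^2/2-\rho^2D^2/2\big)\le\varepsilon .$$
So for good $(T,R)$, we have $|F(A,v)|\le2\varepsilon$ for all $A$ and $v$.

**Step 4: The twin.** Let $\widetilde W=W(G)$ if $(T,R)$ is good, and $\widetilde W=1$ otherwise. For fixed $T$, define
$$\widetilde Q_T(E)=\mathbb E\big[\widetilde W\,\mathbf 1\{(Z,R)\in E\}\big].$$
Since $(Z,R)$ has law $P$, we have $\widetilde Q_T\le P/q$.

Every linear functional is the sum of a linear function of $G$ and a function of $R$. So if $E$ has order $k$, there is a matrix $A$ such that $\{(Z,R)\in E\}$ is determined by $(AZ,R)$. Conditioning on this pair gives
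$$|\widetilde Q_T(E)-P(E)|\le2\varepsilon P(E).$$
In particular, the total mass is within $2\varepsilon$ of one. The normalized measure $Q_T$ is a twin with error at most $4\varepsilon/(1-2\varepsilon)\le e^{-cD}$.

**Step 5: Its maximum.** Suppose $G\in C_t$, $t\in T$ and $\|G'\|\le\rho$. Then $a\|Z-G\|\le2a\eta\rho<1$, so $a\langle Z,t\rangle+R_t>u$. Such a realization has weight $1/q$ when $(T,R)$ is good. Since $P_T(t\in T)=q$,
$$\mathbb E_T\widetilde Q_T(M_T>u)\ge P\Big(G\in\bigcup_tC_t\Big)-P(\|G'\|>\rho)-q^{-1}e^{-D^2}.$$
The first term is at least the probability in the theorem minus $P(\|G\|>\rho)$. Normalizing changes the left side by $o(1)$. ∎

### B.2 Proof of Theorem 2

By (F1) and (5), w.h.p.
$$M_{T'}\ge w(T')-D^{1/4},\qquad\max_{t\in T'}R_t\le r\,w(T')+D^{1/4}.$$
By (2), a maximizer $t^*$ of $X$ on $T'$ then satisfies
$$a\langle G,t^*\rangle\ge(1-r)c_0\sqrt D-2D^{1/4}.$$
Choose
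$$\theta=\min\Big\{\frac12,\frac{(1-r)c_0}{2a}\Big\},\qquad\kappa=\frac{\theta^2}2,\qquad c=\min\Big\{\kappa,\frac{h(\theta,\kappa)}2\Big\}.$$
Apply Theorem 1 with order $\lfloor\kappa D\rfloor$, $\gamma=c$ and $u=w(T')-2D^{1/4}$. The probability on its right side tends to one. By Markov's inequality, $Q_T(M_T>u)\ge1-o(1)$ w.h.p. Both claims follow from (1) and monotonicity in $k$. ∎

### B.3 Proof of Theorem 3

The estimates for $w(T)$ follow from (5) and (F5).

**Lower bound.** Fix $0<\theta<\theta_\kappa$, so that $I(\theta)<\alpha+h(\theta,\kappa)$. If $\theta^2\le\kappa$, then $\theta<\theta_*$, and w.h.p. $U_k(T)\ge w(T)\ge a\theta\sqrt D$.

Otherwise, choose $0<\gamma<h(\theta,\kappa)$ with $I(\theta)<\alpha+\gamma$. Let $T'$ consist of $N'=\lfloor Ne^{\gamma D}/2\rfloor$ independent uniform points. An $e^{-\gamma D}$-sample of $T'$ has at most $N$ points w.h.p. Given their number, these points are independent and uniform. We can therefore couple the sample to be contained in $T$ w.h.p.

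Let $t^*$ maximize $\langle G,t\rangle$ over $T'$. By (F5), $\langle G,t^*\rangle\ge\theta\sqrt D$ w.h.p. Given $(T',G)$, the variable $R_{t^*}$ is centered Gaussian with variance at most $\sigma^2$. Hence $X_{t^*}>u+1$ w.h.p., where $u=a\theta\sqrt D-D^{1/4}$.

Apply Theorem 1 conditionally on $T'$ and average. Markov's inequality, (1) and monotonicity in $T$ give $U_k(T)\ge(1-o(1))a\theta\sqrt D$ w.h.p. Let $\theta\uparrow\theta_\kappa$.

**Upper bound.** We claim that for every $\theta>\theta_\kappa$, the event
$$\Big\{\max_{t\in T}\langle G,t\rangle>\theta\sqrt D\Big\}\tag{9}$$
has an order-$k$ cover with total probability $o(1)$. Given the claim, add the events
$$\{X_0>D^{1/4}\},\qquad\{R_t-X_0>rb\sqrt{2\alpha D}+D^{1/4}\}\quad(t\in T).$$
Their total probability is $o(1)$, because $\operatorname{Var}(R_t-X_0)\le r^2b^2$. Then (2) and (6) give the upper bound as $\theta\downarrow\theta_\kappa$. We prove the claim in three steps.

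*Step 1: Large norms.* Fix $\varepsilon>0$, and choose $s>0$ small enough that $I(s)<(1+\varepsilon)s^2/2$. Apply (F5) and (F6) to random caps and a $(1/D)$-net of $\mathbb S$. This gives $e^{D(I(s)+o(1))}$ unit vectors $v$ such that every unit vector has inner product at least $s-1/D$ with one of them. The half-spaces
$$\big\{\langle G,v\rangle\ge(s-1/D)\sqrt{(1+\varepsilon)D}\big\}$$
cover $\{\|G\|^2>(1+\varepsilon)D\}$ and have total probability $o(1)$.

This proves the claim when $\theta>1$. When $\theta>\sqrt{2\alpha}$, the plain union bound over $T$ proves it. These cases settle $\kappa=0$. For $\kappa>0$ we have $\theta_\kappa<1$, so we may assume $\theta_\kappa<\theta<1$.

*Step 2: Short orthogonal components.* Put
$$n=D-1,\qquad j=\min\{k-1,\lfloor\theta^2D\rfloor\},\qquad L^2=(1+\varepsilon-\theta^2)D .$$
Then $j/D\to\kappa'=\min\{\kappa,\theta^2\}$. We cover the ball of radius $L$ in $\mathbb R^n$ by cylinders $\{\|Az\|\le1+1/D\}$, where $A$ has $j$ orthonormal rows.

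For uniformly random $A$ and $z\ne0$, the ratio $\|Az\|^2/\|z\|^2$ has the $\mathrm{Beta}(j/2,(n-j)/2)$ law. Integrating its density over $[0,L^{-2}]$ shows that, for $\|z\|\le L$,
$$P(\|Az\|\le1)\ge\tau:=\frac{(1-L^{-2})^{n/2}\,L^{-j}\,\Gamma(n/2)}{\Gamma(j/2+1)\,\Gamma((n-j)/2)} .$$
By (F6), applied to a $(1/D)$-net of the ball, $\lceil D^2/\tau\rceil$ cylinders suffice. Bounding the Gaussian density by its maximum, each cylinder has measure at most
$$\frac{(1+1/D)^j\,2^{-j/2}}{\Gamma(j/2+1)} .$$
By Stirling's formula, their total measure is at most
$$O(D^2)\Big(\frac{L^2}2\Big)^{j/2}\frac{\Gamma((n-j)/2)}{\Gamma(n/2)}=\exp\Big(\frac D2\big[\kappa'\ln(1+\varepsilon-\theta^2)+(1-\kappa')\ln(1-\kappa')+\kappa'\big]+o(D)\Big).\tag{10}$$

*Step 3: Combining the covers.* If $\|G\|^2\le(1+\varepsilon)D$ and $\langle G,t\rangle>\theta\sqrt D$, the component of $G$ in $t^\perp$ has norm at most $L$. For each $t\in T$, place the cylinders of Step 2 in $t^\perp$ and intersect each with $\{\langle G,t\rangle>\theta\sqrt D\}$. The resulting events have order $j+1\le k$. Together with the half-spaces of Step 1, they cover (9).

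By independence, their total probability is at most $Ne^{-\theta^2D/2}$ times (10). By (3), this is at most
$$\exp\big(D[\alpha-\Psi_\kappa(\theta)+O(\varepsilon)+o(1)]\big).$$
Since $\Psi_\kappa(\theta)>\alpha$, it tends to zero for small fixed $\varepsilon$. ∎

### B.4 Proof of Theorem 4

**Part 1.** Let $w^*$ be the supremum in the statement, and choose $T^\circ$ with $|T^\circ|\le N$ and $w(T^\circ)\ge w^*-1$. Let $\gamma\le1/8$ be the constant given by the proof of Theorem 2 for $c_0=a\theta_*/2$. Put $m=\lceil\gamma D\rceil$.

*Step 1: Perturbations increase the maximum.* For each $t\in T^\circ$, choose orthonormal vectors $e_{t,1},\dots,e_{t,m}$ in $t^\perp$. For small $\varepsilon>0$, let $T^+\subset\mathbb S$ consist of the points
$$s=\sqrt{1-\varepsilon^2}\,t+\frac\varepsilon{\sqrt m}\sum_{i=1}^m\omega_ie_{t,i},\qquad t\in T^\circ,\quad\omega\in\{-1,1\}^m .$$
There are at most $n=N2^m$ of them. With $g_{t,i}=\langle\nabla X(t),e_{t,i}\rangle/b$, write
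$$X_s=X_t+\frac{\varepsilon b}{\sqrt m}\sum_i\omega_ig_{t,i}+\Delta_{t,\omega}.$$
Since $\|s-t\|\le\sqrt2\varepsilon$, (4) shows that the centered Gaussian variable $\Delta_{t,\omega}$ has standard deviation at most $\varepsilon b\,\zeta(\varepsilon)$, where
$$\zeta(\varepsilon)=2\sqrt{1-\lambda(2\varepsilon)}+\varepsilon .$$
The function $\zeta$ does not depend on $D$ and tends to zero with $\varepsilon$.

For each $t$, the $g_{t,i}$ are independent standard Gaussians. Put $\delta=e^{-2-\alpha/\gamma}$. The volume formula for the $\ell_1$ ball gives
$$P\Big(\sum_i|g_{t,i}|\le\delta m\Big)\le\frac{(2\delta m)^m}{m!\,(2\pi)^{m/2}}\le(e\delta)^m\le\frac{e^{-m}}N .$$
Thus $\mathbb E\min_t\sum_i|g_{t,i}|\ge\delta m/2$. Choose $t$ to maximize $X$ on $T^\circ$, and then choose the best signs. Bounding $\mathbb E\max(-\Delta_{t,\omega})$ by (F1), we obtain
$$w(T^+)\ge w(T^\circ)+\tfrac12\varepsilon b\delta\sqrt m-\varepsilon b\,\zeta(\varepsilon)\sqrt{2\ln n}.$$
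Since $\ln n=O(D)$, a small fixed $\varepsilon$ gives $w(T^+)\ge w^*+c_1\sqrt D$ for some $c_1>0$ and all large $D$.

*Step 2: A random set does as well.* Let $T'$ consist of $N'=\lfloor Ne^{\gamma D}/2\rfloor$ independent uniform points. For large $D$, we have $N'\ge nD$. Put $u=w(T^+)-D^{1/4}$. Using a measurable version of $X$, let $V$ be the uniform measure of $\{t\in\mathbb S:X_t>u\}$.

For an independent uniformly random rotation $O$, isotropy and (F1) give
$$1-o(1)\le P(M_{OT^+}>u)\le\mathbb E\min\{1,nV\}.$$
Hence $nV\ge1/2$ w.h.p. On that event,
$$P(M_{T'}\le u\mid X)=(1-V)^{N'}\le e^{-D/2}.$$
So $M_{T'}>u$ w.h.p. Applying (F1) conditionally on $T'$ shows that w.h.p. $w(T')\ge w(T^+)-2D^{1/4}$.

*Step 3: Subsampling.* By (5) and (F5), also $w(T')\ge c_0\sqrt D$ w.h.p. As in B.3, couple an $e^{-\gamma D}$-sample of $T'$ to lie in $T$ w.h.p. For $k\le\gamma D$, Theorem 2 gives, w.h.p.,
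$$U_k(T)\ge(1-o(1))\big(w^*+c_1\sqrt D\big).$$
Since $w^*\le b\sqrt D$ by (5), we may take $c=\min\{\gamma,c_1/(2b)\}$.

**Part 2.** On $\mathbb S$ we have $K(s,t)=\sum_{j\ge0}\xi_j\langle s,t\rangle^j$, where the $\xi_j\ge0$ do not depend on $D$ and sum to $\sigma^2$. Thus $X_t\mapsto\bigoplus_j\sqrt{\xi_j}\,t^{\otimes j}$ extends to a linear isometry.

Given $\delta>0$, choose $m$ with $\sum_{j\ge m}\xi_j\le\delta^2$. Every feature vector is within $\delta$ of the subspace of degrees below $m$, whose dimension is at most $D^m$. Projecting this subspace onto the closed span of the feature vectors preserves that property. Hence there is a space of linear functionals, of dimension at most $D^m$, onto which the projections $\widehat X_t$ satisfy $\operatorname{Var}(X_t-\widehat X_t)\le\delta^2$.

By (F2), $\mathbb E\max_{t\in T}\widehat X_t\le w(T)$. The event $\{\max_{t\in T}\widehat X_t>w(T)+D^{1/4}\}$ has order $D^m$, and its probability is $o(1)$ by (F1). The $N$ events $\{X_t-\widehat X_t>2\delta\sqrt{\alpha D}\}$ have total probability at most $e^{-\alpha D}$. By (6),
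$$U_{D^m}(T)\le w(T)+2\delta\sqrt{\alpha D}+o(\sqrt D).$$
Since $w(T)\ge(a\theta_*-o(1))\sqrt D$ w.h.p., a sufficiently small $\delta$ completes the proof. ∎
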